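# Oracle least squares for non-explosive autoregressions with extreme outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an autoregression, an outlying error enters later regressors, so outliers create their own leverage. We study Gaussian vector autoregressions of fixed order and dimension, with roots anywhere in the closed unit disc. As in the Least Trimmed Squares (LTS) model, outlying errors lie beyond the range of the good errors. They do not react to the good errors, and their number, dates and sizes are unknown. Their share is below 1/3 by a known margin, or below 1/2 if they are shifts added to ordinary errors. We construct an estimator of the autoregressive coefficients that attains the uncontaminated least squares rate up to a factor $\sqrt{\log n}$, however large the outliers are. Suppose in addition that the deterministic terms are regular and that the mean of the process stays within $o(\sqrt{n\log n})$ standard deviations of their span. Then a reweighted version is asymptotically equivalent to least squares on the good dates. No estimator has this property if $o$ is replaced by $O$. The condition allows $o(n)$ outliers of order $\sqrt{\log n}$ in any pattern, whereas LTS can fail with $O(\sqrt{n/\log n})$ of them.

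## 1 Introduction

Applied time series analysts often locate large residuals, remove those dates with indicator variables, and continue with least squares. This is justified if the result matches the infeasible least squares estimator on the truly good dates. We call this the oracle property. We determine how much contamination is compatible with it in a non-explosive Gaussian autoregression.

The starting point is the LTS model of Berenguer-Rico, Johansen and Nielsen (2023), in which outlying errors fall outside the range of the normal good errors. Berenguer-Rico and Nielsen (2023) prove the oracle property for the LTS estimator of Rousseeuw (1984) in regressions with leverage. They take the number of good observations as known, and they restrict the tails of the regressors. Their time series examples have regressors that are unaffected by the outliers. Berenguer-Rico and Nielsen (2026) let outliers propagate through a cointegrated distributed lag model, and obtain the oracle property for LTS when the proportion of outliers is small.

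A simple example shows what propagation can do. Let a persistent, stationary autoregression end with a run of equal, large errors. The series moves to a new level and stays there. A random walk fits this run almost perfectly, and it fits the earlier data only slightly worse than the true model. LTS then prefers to keep the outliers and discard good observations. This resembles the confusion between shifts and unit roots described by Perron (1989). The leverage is of the same order as the outliers, so it does not become harmless when they are better separated from the good errors.

Other results for dynamic models concern different regimes. Cavaliere and Georgiev (2009) analyse indicator-based inference with a stochastically bounded number of outliers. Kim and Lavaei (2026) allow a positive proportion of attacks that may depend on the past. They assume a contractive system and independently drawn attack dates, and their two-stage error bound includes a term for misclassified dates. Ruwanpathirana and Tyagi (2026) treat stable systems with corrupted observations, with an error bound that does not vanish for a fixed proportion of outliers. To our knowledge, there is no oracle result that covers all non-explosive roots, an unknown number of outliers and arbitrary dates.

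Our estimator compares two candidate coefficients only at dates where their fitted values are close. If one candidate is true, an outlier at such a date has a large residual under both, and it cancels from a bounded loss. The outliers thus drop out of every comparison with the truth, whatever their leverage.

We assume that the outliers do not react to the good errors, and that their share is below 1/3 or 1/2, depending on their type. We first show that the estimator has the uncontaminated least squares rate up to a factor $\sqrt{\log n}$, with no upper bound on the outliers.

The main result is the oracle property of a reweighted version. Besides a regularity condition on the deterministic terms, it requires $D_n=o(n\log n)$. Here $D_n$ is the largest squared displacement of the mean of the process, measured in units of the uncontaminated variance. The equivalence extends to likelihood ratio statistics for true hypotheses, including hypotheses on the cointegrating rank.

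Two negative results follow, both for first order autoregressions. No estimator has the oracle property over $D_n\le d\,n\log n$, however small $d>0$ is. And LTS, given the correct number of good dates, fails well inside the range covered by the main result.

Several ingredients are borrowed. Estimation by pairwise comparisons goes back to Le Cam and to Birgé (1983); see Baraud, Birgé and Sart (2017) for a minimax form. Rounding a preliminary estimator is also Le Cam's device. Denby and Martin (1979) downweight large regressors in autoregressions, whereas our weights depend on the pair being compared. The last step is a reweighting in the tradition of Gervini and Yohai (2002). Our bound on the frequency of small regressors builds on the condition of Johansen and Nielsen (2019). Small-ball and Cayley–Hamilton arguments for marginally stable systems appear in Simchowitz et al. (2018, 2019).

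Section 2 gives the model and the estimator. Section 3 states the results, and Section 4 has examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The model and the estimator

Consider the $p$-dimensional autoregression

$$y_t=Az_t+\Phi w_t+\varepsilon_t=\beta x_t+\varepsilon_t,\qquad t=1,\dots,n, \tag{2.1}$$

where $z_t=(y_{t-1}',\dots,y_{t-k}')'$, $x_t=(z_t',w_t')'$ and $\beta=(A,\Phi)$. The initial values are non-random. So are the terms $w_t$, which may be absent.

**Model 1.** *Let $e_1,\dots,e_n$ be i.i.d. $N_p(0,\Omega)$ with $\Omega$ positive definite. Let $\zeta_n\subset\{1,\dots,n\}$ be a non-random set of good dates and let $\tau\in\{0,1\}$. For non-random vectors $\gamma_t$,*

$$\varepsilon_t=e_t\quad(t\in\zeta_n),\qquad\qquad \varepsilon_t=\gamma_t+\tau e_t\quad(t\notin\zeta_n).$$

The case $\tau=1$ is the usual model of innovation outliers. By conditioning, the case $\tau=0$ covers any outlying errors that are independent of the good errors. We keep $p,k,\dim w$ and $\tau$ fixed. Everything else may vary with $n$, so the results are uniform.

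Let $|\cdot|$ be the Euclidean or Frobenius norm, and let $|r|_S=(r'S^{-1}r)^{1/2}$. For a set of dates $\zeta$, write $V_\zeta=\sum_{t\in\zeta}x_tx_t'$. Let $\hat\beta_\zeta$ be the least squares estimator on $\zeta$, and let $\hat\Omega_\zeta$ be its residual covariance matrix with divisor $\#\zeta$.

The user chooses a lower bound $h$ for the number of good dates, and a cut-off $c$. The estimator has three steps.

*Step 1. Scale.* Let $\tilde S$ be the matrix $\hat\Omega_\zeta$ with the smallest determinant among sets with $\#\zeta=h$. This is the multivariate LTS scale of Agulló, Croux and Van Aelst (2008). Call two positive definite matrices close if each is at most twice the other. Fix a set $\mathcal S$ in which no two members are close, and such that every positive definite matrix is close to some member. Any maximal set with the first property will do, as will the powers of 4 when $p=1$. Let $S\in\mathcal S$ be close to $\tilde S$.

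*Step 2. Local comparisons.* Define Tukey's biweight loss and a weight function by

$$\rho(r)=\frac{c^2}{3}\Big\{1-\big(1-|r|_S^2/c^2\big)_+^3\Big\},\qquad W(u)=n^{-2(|u|_S/c-1)_+}.$$

The weight is one for $|u|_S\le c$ and at most $n^{-2}$ for $|u|_S\ge2c$. Compare two coefficient matrices through

$$T(b,b^*)=\sum_{t=1}^nW\{(b-b^*)x_t\}\,\{\rho(y_t-bx_t)-\rho(y_t-b^*x_t)\}. \tag{2.2}$$

Let $\mathcal B$ be the set of $b$ for which $|y_t-bx_t|_S\le\sqrt c$ at $h$ or more dates. Let $\tilde\beta=(\tilde A,\tilde\Phi)$ be any element of $\mathcal B$ at which $\sup_{b^*\in\mathcal B}T(b,b^*)$ is within one of its infimum over $b\in\mathcal B$.

*Step 3. Reweighting.* Let $\tilde r_t=y_t-\tilde\beta x_t$, and let $\tilde\Omega$ be the average of $\tilde r_t\tilde r_t'$ over the dates with $|\tilde r_t|_S\le c$. Put

$$\hat\zeta=\{t:|\tilde r_t|^2_{\tilde\Omega}\le1.5\log n\},\qquad\hat\beta=(\hat A,\hat\Phi)=\hat\beta_{\hat\zeta},\qquad\hat\Omega=\hat\Omega_{\hat\zeta}.$$

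The results hold for every permitted choice of $S$ and $\tilde\beta$. Where a step is not defined, any value may be used.

## 3 Asymptotics

Let $\mathbf A$ be the companion matrix of $A$ and let $\iota=(I_p,0,\dots,0)'$. Define

$$\Gamma=\sum_{l=0}^{n-1}\mathbf A^l\iota\,\Omega\,\iota'(\mathbf A^l)'.$$

This is the variance that $z_{n+1}$ would have without outliers. It is positive definite for $n\ge k$, and it provides one normalization for all roots.

### 3.1 Rate of convergence

**Assumption 3.1.** *For a fixed $\eta>0$ and $K=4(128/\eta^3)^{p-1}$, suppose*

*(i) Roots: all eigenvalues of $\mathbf A$ have modulus at most one.*

*(ii) Good dates: $\#\zeta_n\ge h+\eta n$, where $h\ge n/2$ if $\tau=1$ and $h\ge2n/3$ if $\tau=0$.*

*(iii) Separation: $c\to\infty$, $c^2\le\log n$, and $\min_{t\notin\zeta_n}|\varepsilon_t|_\Omega^2\ge9Kc^2$ with probability tending to one.*

**Theorem 3.1.** *Suppose Assumption 3.1. Then*

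$$n^{1/2}\,\big|\Omega^{-1/2}(\tilde A-A)\Gamma^{1/2}\big|=O_P(\sqrt{\log n}).$$

Up to the logarithm, this is the familiar rate $n^{-1/2}$ in stationary directions and $n^{-1}$ in random walk directions. The outliers may have any pattern and any size above the separation bound, which may diverge arbitrarily slowly. The initial values and the deterministic terms are unrestricted.

### 3.2 Main result

Measure the displacement of the process by

$$D_n=\min_M\ \max_{t\le n}\ |Ez_t-Mw_t|_\Gamma^2,$$

where $M$ ranges over all conformable matrices.

**Assumption 3.2.** *Suppose*

*(i) Cut-off: $c=\kappa\sqrt{\log n}$ for a fixed $0<\kappa\le(9K)^{-1/2}$.*

*(ii) Outlying errors: $\min_{t\notin\zeta_n}|\varepsilon_t|_\Omega^2\ge\{2+o_P(1)\}\log n$.*

*(iii) Deterministic terms: there is a constant $C$ such that $0<\max_{t\le n}|bw_t|\le C\max_{t\in B}|bw_t|$ for all row vectors $b\neq0$ and all sets $B$ of at least $\eta n/2$ dates.*

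*(iv) Displacement: $D_n=o(n\log n)$.*

The largest good value of $|\varepsilon_t|_\Omega^2$ is $\{2+o_P(1)\}\log n$, so part (ii) is the separation of the LTS model. Parts (i) and (ii) imply Assumption 3.1(iii). Part (iii) holds for $w_t=(1,t,\dots,t^j)'$, by Lagrange interpolation at well spaced dates of $B$.

For a set $\mathcal H_n$ of coefficient matrices, the Gaussian likelihood ratio statistic on the dates $\zeta$ is

$$LR_\zeta=\inf_{b\in\mathcal H_n}\#\zeta\,\log\det\Big\{\hat\Omega_\zeta^{-1}\frac1{\#\zeta}\sum_{t\in\zeta}(y_t-bx_t)(y_t-bx_t)'\Big\}.$$

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2, and write $V=V_{\zeta_n}$. Then*

*(a) $P(\hat\zeta\subset\zeta_n)\to1$ and $\#(\zeta_n\setminus\hat\zeta)=O_P(n^{1/3})$.*

*(b) $\Omega^{-1/2}(\hat\beta-\hat\beta_{\zeta_n})V^{1/2}=o_P(1)$ and $V^{-1/2}V_{\hat\zeta}V^{-1/2}=I+o_P(1)$.*

*(c) $n^{1/2}\Omega^{-1/2}(\hat\Omega-\hat\Omega_{\zeta_n})\Omega^{-1/2}=o_P(1)$ and $n^{1/2}\Omega^{-1/2}(\hat A-A)\Gamma^{1/2}=O_P(1)$.*

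*(d) $LR_{\hat\zeta}=LR_{\zeta_n}+o_P(1)$ for any sets $\mathcal H_n$ that contain $\beta$.*

Part (d) needs no smoothness of the hypothesis. It therefore covers unit root tests and the trace test for cointegrating rank of Johansen (1995). The statistics behave as if the outlier dates were known and had been given indicator variables.

**Corollary 3.1.** *Suppose Assumptions 3.1 and 3.2. Let $A$ and $\Omega$ be fixed, with all eigenvalues of $\mathbf A$ inside the unit circle. Then the usual Wald statistic computed on $\hat\zeta$, for a true linear hypothesis with $r$ restrictions on $\beta$, is asymptotically $\chi^2_r$.*

**Remark 3.1.** In the original LTS model, $p=1$ and each outlier is the largest or smallest good error plus an excess. Suppose the excesses are independent of the good errors. Condition on them, and on the dates and values of the two extreme good errors. Count these two dates as outliers. This gives Model 1 with $\tau=0$, except that the other good errors are conditioned to lie between the extremes. The probability of that event has a reciprocal that is $O_P(1)$. Hence Theorems 3.1 and 3.2 carry over, with $\zeta_n$ omitting the two extreme dates and $D_n$ computed from the conditioning values.

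### 3.3 The displacement condition is sharp

**Theorem 3.3.** *Let $p=k=1$, $\Omega=1$, $\tau=1$ and $y_0=0$, with no deterministic terms. Fix $A_0\in[0,1]$ and $d>0$. There are two sequences of models with $A\to A_0$ that satisfy Assumptions 3.1 and 3.2(i)–(iii) and have $D_n\le d\,n\log n$ for large $n$, such that no estimator $A^*$ satisfies $(A^*-\hat\beta_{\zeta_n})V^{1/2}=o_P(1)$ under both.*

*(a) The models can be chosen with at most two outliers.*

*(b) If $A_0=1$, they can instead be chosen with at most $dn$ outliers, all with $|\gamma_t|\le12\sqrt{\log n}$.*

Part (b) shows a qualitative effect of a unit root. Separation alone is then insufficient for the oracle property under any positive proportion of outliers, even when all of them are of the smallest permitted order.

### 3.4 The LTS estimator

**Theorem 3.4.** *Let $p=k=1$, $\Omega=1$, $\tau=0$ and $y_0=0$, with no deterministic terms. Let $A=1-1/H$ with $H\ge2$. Let the last $n_1$ errors equal $4\sqrt{\log n}$, and let the others be good. There is an $\alpha_0>0$ with the following property. If $n_1\le\alpha_0n$ and*

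$$n_1\log(n/n_1)\ge100\,(n/H+H\log n) \tag{3.1}$$

*for large $n$, then the LTS estimator that retains $n-n_1$ observations satisfies $P\{|\hat A_{LTS}-A|>1/(4H)\}\to1$.*

Two cases are of interest.

- Let $n_1=\lfloor\alpha n\rfloor$ for any $0<\alpha\le\alpha_0$, and let $H$ be a large constant. Then LTS is inconsistent in a fixed, stationary autoregression.
- Let $H=\sqrt{n/\log n}$ and $n_1=\lceil500H\rceil$. Then the LTS error exceeds $\sqrt{\log n/n}/4$, while the infeasible estimator has error $O_P\{n^{-3/4}(\log n)^{1/4}\}$.

Theorem 3.2 applies in both cases, by Examples 4.2 and 4.1 below.

## 4 Examples of outlier patterns

We verify Assumption 3.2(iv). Throughout, the initial values are zero, $\max_t|\Phi w_t|_\Omega$ is bounded, and $\gamma_t=0$ at good dates. Then

$$\Gamma^{-1/2}Ez_t=\sum_{l=0}^{t-2}F_l\,\Omega^{-1/2}(\Phi w_{t-1-l}+\gamma_{t-1-l}),\qquad F_l=\Gamma^{-1/2}\mathbf A^l\iota\,\Omega^{1/2}, \tag{4.1}$$

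and $\sum_{l<n}F_lF_l'=I$.

**Example 4.1. Any roots and any dates.** By (4.1), $D_n\le2\sum_t|\gamma_t|_\Omega^2+O(n)$. It therefore suffices that $\sum_t|\gamma_t|_\Omega^2=o(n\log n)$. This allows any $o(n)$ outliers of order $\sqrt{\log n}$, and Theorem 3.3(b) shows that $o(n)$ cannot be improved.

**Example 4.2. Stable roots.** Let $A$ and $\Omega$ be fixed, with all eigenvalues of $\mathbf A$ inside the unit circle. Then $\sum_l|F_l|$ is bounded, so $D_n=O(1+\max_t|\gamma_t|^2)$. Any share of outliers permitted by Assumption 3.1(ii) is allowed, at any dates, with sizes $o(\sqrt{n\log n})$. Theorem 3.3(a) shows that this size cannot be improved.

**Example 4.3. Any roots and random signs.** Multiply the $\gamma_t$ by independent symmetric signs, and condition on the signs. Hoeffding's inequality applied to (4.1) gives $D_n=O_P(n+\log n\,\max_t|\gamma_t|_\Omega^2)$. A positive share of outliers of size $o(\sqrt n)$ is then allowed, also under cointegration or repeated unit roots.

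## 5 Discussion

In a non-explosive Gaussian autoregression with separated outliers that do not react to the good errors, the oracle property can be had without knowing the number of outliers. The limit is set by how far they move the process. LTS does not reach this limit, but it supplies the scale for an estimator that does.

The results have several limitations. With unit roots, the distribution of the infeasible statistics can depend on the path of the outliers, so Theorem 3.2 does not by itself justify standard tables. Explosive roots, outliers that depend on the past of the process, and general additive outliers are not covered. The constant $K$ is conservative, and we offer neither an algorithm for Step 2 nor finite sample evidence. We do not know whether the logarithm in Theorem 3.1 or the bound 1/3 for $\tau=0$ is necessary.

## A Proofs

We write $C$ for a constant that may change between occurrences. A statement holds *with large probability* if, for every $\epsilon>0$, its constants can be chosen so that it has probability at least $1-\epsilon$ for all large $n$.

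The procedure is equivariant under non-singular linear transformations of $x_t$, so we replace $z_t$ by $\Gamma^{-1/2}z_t$. Put $q=pk$ and $\bar x_t=Ex_t$. For a row vector or matrix $\delta=(\delta_z,\delta_w)$,

$$\delta x_t=\delta\bar x_t+\delta_zg_t,\qquad g_t=\sum_{l=0}^{t-2}F_l\,\Omega^{-1/2}(\varepsilon_{t-1-l}-E\varepsilon_{t-1-l}),$$

with $F_l$ as in (4.1). The vector $g_t$ is centred normal with variance at most $I_q$. Hence

$$\max_t|g_t|=O_P(\sqrt{\log n}),\qquad\sum_t|g_t|^2=O_P(n). \tag{A.1}$$

Let $n_0=(1-\tau)(n-\#\zeta_n)$ be the number of dates without fresh noise. In both cases of Assumption 3.1(ii), every set $\zeta$ of $h$ dates satisfies

$$\#(\zeta\cap\zeta_n)\ge h+\#\zeta_n-n\ge n_0+\eta n. \tag{A.2}$$

Assumption 3.1 is in force in Sections A.1–A.4.

### A.1 Small regressors

**Lemma A.1.** *Let $0<\theta<1$. There is a $C$, depending only on $\theta$ and $q$, such that $\sum_{l<\lfloor\theta n\rfloor}|vF_l|^2\ge1/C$ for all large $n$ and all unit row vectors $v$.*

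*Proof.* Let $m=\lfloor\theta n/q\rfloor$ and $s_i^2=\sum_{im\le l<(i+1)m}|vF_l|^2$. The eigenvalues of $\mathbf A^m$ lie in the unit disc. So the coefficients of its characteristic polynomial have absolute sum at most $2^q$. The Cayley–Hamilton theorem and the triangle inequality give $s_{i+q}\le2^q\max(s_i,\dots,s_{i+q-1})$. Thus $s_i\le2^{qi}\max_{j<q}s_j$. At most $2q/\theta+1$ blocks cover $0\le l<n$, and $\sum_{l<n}|vF_l|^2=1$. The first $q$ blocks lie in $l<\lfloor\theta n\rfloor$, which proves the claim. ∎

**Lemma A.2.** *There is a $C$ such that, for all large $n$ and all $0<a\le1$, the following holds with probability at least $1-Ca$. For all row vectors $\delta$ with $\delta_z\ne0$,*

$$\#\{t\le n:|\delta x_t|\le a|\delta_z|\}\le n_0+\eta n/2.$$

*Proof.* Normalize so that $|\delta_z|=1$. Let $J=2q+2\dim x+3$ and $N=\lfloor\eta n/(32J)\rfloor$.

*(a) Most dates receive fresh noise.* Fix a unit row vector $v$. Let $\chi_t=1$ if $t\ge1$ and $\varepsilon_t$ is random, and $\chi_t=0$ otherwise. Given the errors before date $t-N$, the variable $vg_t$ is normal with variance

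$$\sigma_t^2=\sum_{l<N}|vF_l|^2\chi_{t-1-l}.$$

Let $s=\sum_{l<N}|vF_l|^2$, so that $s\ge1/C$ by Lemma A.1. Let $U(v)=\{t:\sigma_t^2<\eta s/16\}$. For each $l<N$, at most $n_0+N$ dates have $\chi_{t-1-l}=0$. Summing $\sigma_t^2$ over $U(v)$ gives $s\{\#U(v)-n_0-N\}\le n\eta s/16$. Hence $\#U(v)\le n_0+\eta n/8$.

*(b) One function and one direction.* Fix $v$ and a non-random sequence $f_t$. Call $t\notin U(v)$ a hit if $|f_t+vg_t|\le3a$. Consider $J$ dates outside $U(v)$ that are pairwise at least $N$ apart. By successive conditioning, they are all hits with probability at most $(Ca)^J$. If there are more than $\eta n/8$ hits, then the number of such ordered $J$-tuples of hits is at least $(\eta n/8-2JN)^J\ge(\eta n/16)^J$. By Markov's inequality, this has probability at most $Ca^J$.

*(c) Covering.* Cover the unit sphere by at most $(3/a^2)^q$ points $v$ at mesh $a^2$. Next, truncate the functions $t\mapsto\delta\bar x_t$ to $[-2/a,2/a]$. They are a monotone transformation of a vector space of dimension at most $\dim x$. For any probability measure, such a class is covered by $C\epsilon^{-(\dim x+1)}$ balls of $L^1$-radius $2\epsilon/a$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7). Take the uniform measure on the dates and $\epsilon=\eta a^2/16$. We obtain $Ca^{-2\dim x-2}$ sequences $f$, such that each truncated function is within $a$ of some $f$ at all but $\eta n/8$ dates.

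*(d) Combination.* There are at most $Ca^{1-J}$ pairs $(v,f)$. Except with probability $Ca$, none of them has more than $\eta n/8$ hits, and at most $\eta n/8$ dates have $|g_t|>1/a$. Given $\delta$, take its approximating pair. Suppose $|\delta x_t|\le a$ and $|g_t|\le1/a$. Then $|\delta\bar x_t|\le2/a$, so the truncation is inactive. Such a date is a hit, unless it lies in $U(v)$ or is exceptional for $f$. Adding the four counts gives $n_0+\eta n/2$. ∎

**Lemma A.3.** *Let $\bar V_G=\sum_{t\in G}Ex_tx_t'$. With large probability, the following hold for all $\delta$ with one or $p$ rows, and all sets $G$ with $\#G\ge n_0+3\eta n/4$:*

$$\#\{t\in G:|\delta x_t|\ge|\delta_z|/C\}\ge\eta n/4,\qquad n|\delta_z|^2+|\delta\bar V_G^{1/2}|^2\le C\sum_{t\in G}|\delta x_t|^2. \tag{A.3}$$

*Proof.* Apply Lemma A.2 to the row of $\delta$ with the longest $z$-part. This gives the first claim and the bound for $n|\delta_z|^2$. Further,

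$$|\delta\bar V_G^{1/2}|^2\le\sum_G|\delta\bar x_t|^2+n|\delta_z|^2\le2\sum_G|\delta x_t|^2+|\delta_z|^2\Big(n+2\sum_t|g_t|^2\Big).$$

Now use (A.1). ∎

The next lemma avoids any bound on the size of the outliers.

**Lemma A.4.** *Consider $\delta$ with one or $p$ rows and $|\delta_z|\le n$. There is a non-random set $\mathcal D$ of at most $n^C$ such matrices with the following property. If $\max_t|g_t|\le n$, then each $\delta$ has a $\delta^*\in\mathcal D$ such that, at every date, either $|\delta x_t-\delta^*x_t|\le n^{-3}$ or $\min(|\delta x_t|,|\delta^*x_t|)\ge n^2$.*

*Proof.* Take the hyperplanes on which an entry of $\delta_z$, or of some $\delta\bar x_t$, equals a multiple of $n^{-5}$ in $[-n^3,n^3]$. There are polynomially many, in a space of fixed dimension, so they define polynomially many sign patterns. Choose one $\delta^*$ for each pattern that occurs with $|\delta_z|\le n$.

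Let $\delta$ and $\delta^*$ share a pattern. If an entry of $\delta\bar x_t$ exceeds $n^3$ in absolute value, so does the same entry of $\delta^*\bar x_t$. The second alternative then holds, because $|\delta_zg_t|$ and $|\delta^*_zg_t|$ are at most $n^2$. Otherwise $|\delta x_t-\delta^*x_t|\le Cn^{-4}$. ∎

### A.2 The scale

**Lemma A.5.** *With probability tending to one, $(\eta^3/256)\,\Omega\le S\le K\Omega$.*

*Proof.* By the equivariance of $\tilde S$, let $\Omega=I$. For a unit vector $v$, we have $v'\tilde Sv=h^{-1}\sum_{t\in\zeta}(v'\varepsilon_t-\delta x_t)^2$ for some set $\zeta$ of $h$ dates and some row $\delta$. We show that, uniformly in $v,\zeta,\delta$, at least $\eta n/2$ dates in $\zeta\cap\zeta_n$ have $|v'e_t-\delta x_t|>\eta/8$. We may assume $\max_t|e_t|\le\sqrt n/2$ and $\max_t|g_t|\le n$.

If $|\delta_z|>n$, the claim follows from (A.2) and Lemma A.2 with $a=n^{-1/2}$.

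If $|\delta_z|\le n$, take $\delta^*\in\mathcal D$ and a point $v^*$ from an $n^{-2}$-net of the sphere. Then $|v'e_t-\delta x_t|\le\eta/8$ implies $|v^{*\prime}e_t-\delta^*x_t|\le\eta/4$. At a good date, the latter event has conditional probability at most $\eta/4$ given the past. By Azuma's inequality, it occurs at more than $\eta n/2$ good dates with probability at most $\exp(-\eta^2n/32)$. A union bound and (A.2) prove the claim.

Thus $\tilde S\ge(\eta^3/128)I$. Comparison with a fixed set of $h$ good dates gives $\det\tilde S\le2$ with probability tending to one. So the largest eigenvalue of $\tilde S$ is at most $K/2$. Rounding costs a factor of two. ∎

Closeness of matrices is invariant under congruence. By compactness, the number of members of $\mathcal S$ within the bounds of Lemma A.5 is bounded in terms of $p$ and $\eta$. It suffices to analyse Steps 2 and 3 for each of them separately. We may therefore treat $S$ as non-random. After transforming $y_t$, we may assume that $S=I$ and that the eigenvalues of $\Omega$ lie in $[1/K,256/\eta^3]$. Assumption 3.1(iii) then gives, with probability tending to one,

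$$|\varepsilon_t|\ge3c\quad\text{for all }t\notin\zeta_n. \tag{A.4}$$

### A.3 Rate of convergence

Define $X(e,u)=\rho(e-u)-\rho(e)$ and $\psi(u)=\min(|u|^2,c^2)$.

**Lemma A.6.** *The following hold.*

*(a) $|X|\le\min(c^2/3,\ 2|e||u|+|u|^2)$ and $X\ge\psi(u)/6-2|e|^2$.*

*(b) If $|u|\le c/8$, then $X\ge-\nabla\rho(e)'u+|u|^2/2-2|u|^21_{(|e|>c/8)}$.*

*(c) There is an $\alpha>0$ such that $E\exp\{-\alpha X(e_t,u)\}\le\exp\{-\alpha\psi(u)/12\}$ for all $u$ and all large $n$.*

*Proof.* We have $\psi(r)/3\le\rho(r)\le\min(|r|^2,c^2/3)$ and $|\nabla\rho(r)|\le2\min(|r|,c)$. For $s=|r|^2/c^2\le1$, the Hessian of $\rho$ has eigenvalues among $2(1-s)^2$ and $2(1-s)(1-5s)$. It vanishes for $s>1$. So its eigenvalues lie in $[-2,2]$, and they are at least one for $|r|\le c/4$. Parts (a) and (b) follow from Taylor's formula and $\psi(u)\le2\psi(e-u)+2|e|^2$.

For (c), Jensen's inequality gives a constant $u_0$ such that $E\exp(2\alpha|e_t|^2)\le\exp(\alpha u_0^2/12)$ for all small $\alpha$. For $|u|\ge u_0$, the claim then follows from (a).

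For $|u|<u_0$ and large $n$, part (b) gives $EX\ge|u|^2/4$, since $\nabla\rho$ is odd. Part (a) gives $E(X^2e^{|X|})\le C|u|^2$. Using $e^{-x}\le1-x+x^2e^{|x|}$, we get $Ee^{-\alpha X}\le1-\alpha|u|^2/4+C\alpha^2|u|^2$ for $\alpha\le1$. Now take $\alpha$ small. ∎

For $\delta$ with $p$ rows, write $u_t=\delta x_t$ and

$$L(\delta)=\sum_{t\in\zeta_n}W(u_t)X(e_t,u_t),\qquad\Psi(\delta)=\sum_{t\in\zeta_n}W(u_t)\psi(u_t).$$

**Lemma A.7.** *With large probability, $L(\delta)\ge\Psi(\delta)/12-C\log n$ for all $\delta$ with $|\delta_z|\le n$.*

*Proof.* Fix $\delta$. The weight $W(u_t)$ lies in $[0,1]$ and is determined by the past. By Jensen's inequality and Lemma A.6(c), each factor $\exp[-\alpha W(u_t)\{X(e_t,u_t)-\psi(u_t)/12\}]$ has conditional mean at most one. Hence $P(L-\Psi/12<-x)\le e^{-\alpha x}$. A union bound proves the claim on $\mathcal D$.

The function $W(u)\{X(e,u)-\psi(u)/12\}$ is Lipschitz in $u$ with constant $C\log^2n$. It is at most $c^2n^{-2}$ in absolute value for $|u|\ge2c$. By Lemma A.4, passing from $\delta^*$ to $\delta$ therefore changes $L-\Psi/12$ by $o(1)$. ∎

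*Proof of Theorem 3.1.* Call $\delta$ admissible if $\beta+\delta\in\mathcal B$, and put $\tilde\delta=\tilde\beta-\beta$.

*(a) The outliers cancel.* Let $t\notin\zeta_n$. If $|u_t|\le2c$, then (A.4) gives $\rho(\varepsilon_t-u_t)=\rho(\varepsilon_t)=c^2/3$. Otherwise $W(u_t)\le n^{-2}$. Hence $|T(\beta+\delta,\beta)-L(\delta)|\le c^2/n$ for all $\delta$.

*(b) Basic inequality.* With probability tending to one, at most $\eta n/4$ good dates have $|e_t|>\sqrt c$. Then $\beta\in\mathcal B$, so that

$$T(\tilde\beta,\beta)\le\sup_{b\in\mathcal B}T(\tilde\beta,b)\le\sup_{b\in\mathcal B}T(\beta,b)+1.$$

Since $T$ is antisymmetric, step (a) gives

$$L(\tilde\delta)\le2-\inf_{\delta\text{ admissible}}L(\delta). \tag{A.5}$$

*(c) Admissible matrices.* Let $B(\delta)=\{t\in\zeta_n:|u_t|\le2\sqrt c\}$. For admissible $\delta$, (A.2) and step (b) give $\#B(\delta)\ge n_0+3\eta n/4$. Lemma A.3 then shows that $|\delta_z|\le C\sqrt c\le n$ and $\Psi(\delta)\ge\sum_{B(\delta)}|u_t|^2\ge n|\delta_z|^2/C$. By Lemma A.7, with large probability,

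$$L(\delta)\ge n|\delta_z|^2/C-C\log n\quad\text{for all admissible }\delta. \tag{A.6}$$

Combining (A.5) and (A.6) gives $n|\tilde\delta_z|^2=O_P(\log n)$. ∎

### A.4 Main result

Assumption 3.2 is now also in force. The main task is to remove the logarithm from (A.6).

Subtract the minimizing $Mw_t$ from the original $z_t$. This leaves $\delta_z$ unchanged, and the $z$-part of $\bar x_t$ now has length at most $\sqrt{D_n}$. Let $\omega=\min\{\sqrt c,\ c\sqrt{n/D_n}\}$, so that $\omega\to\infty$. Define the norm

$$\|\delta\|=\sqrt n\,|\delta_z|+(\omega/c)\max_t|\delta_ww_t|.$$

Then, with large probability,

$$\max_t|\delta\bar x_t|\le(c/\omega)\|\delta\|,\qquad\max_t|\delta_zg_t|\le C\sqrt{\log n/n}\,\|\delta\|. \tag{A.7}$$

If $\delta$ is admissible and $t\in B(\delta)$, then $|\delta_ww_t|\le2\sqrt c+|\delta_z|(\sqrt{D_n}+C\sqrt{\log n})$. Assumption 3.2(iii) extends this bound to all dates, up to a constant. Hence

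$$\|\delta\|\le C(1+\sqrt n\,|\delta_z|)\quad\text{for all admissible }\delta. \tag{A.8}$$

**Lemma A.8.** *We have $\max_{t\le n}|\tilde\delta x_t|=o_P(\sqrt{\log n})$ and $\sum_{t\in\zeta_n}|\tilde\delta x_t|^2=O_P(1)$.*

*Proof.* We show that, with large probability,

$$L(\delta)\ge\|\delta\|^2/C-C\quad\text{for all admissible }\delta. \tag{A.9}$$

For $\|\delta\|>\log n$, this follows from (A.6) and (A.8). So let $\|\delta\|\le\log n$.

*(a) Two nets.* Let $\nu=p\dim x$. In the ball of radius $\log n$, take a maximal 1-separated set and a maximal $(1/\log n)$-separated set. Their sizes are bounded by a power of $\log n$. The first has at most $(2R+1)^\nu$ points of norm at most $R$. Let $\delta^*$ and $\delta^\circ$ be the nearest points to $\delta$ in the two sets. By (A.7), for large $n$,

$$\max_t|u_t-\delta^*\bar x_t|=o(c),\qquad\max_t|u_t-\delta^\circ\bar x_t|\le c/\log n.$$

Define $G=\{t\in\zeta_n:|\delta^*\bar x_t|\le c/10\}$, which is non-random for each net point. We have $|u_t|\le c/8$ on $G$ and $|u_t|\ge c/12$ on $\zeta_n\setminus G$. In particular, $B(\delta)\subset G$.

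Let $\pi_n=P(|e_t|>c/100)$. By Assumption 3.2(i), $\pi_n$ decays as a power of $n$.

*(b) The dates outside $G$.* For $t\in\zeta_n\setminus G$, Lemma A.6(a) gives

$$X(e_t,u_t)\ge c^2\{1/2000-1_{(|e_t|>c/100)}\}.$$

The function $\log W$ is Lipschitz with constant $2\log n/c$. So $W(u_t)$ is within a factor $e^2$ of the non-random weight $W_t^\circ=W(\delta^\circ\bar x_t)$. These dates therefore make a non-negative contribution to $L(\delta)$, unless

$$\sum_{\zeta_n\setminus G}W_t^\circ1_{(|e_t|>c/100)}>\frac{e^{-4}}{2000}\sum_{\zeta_n\setminus G}W_t^\circ.$$

By Markov's inequality, this has probability at most $C\pi_n$ for each pair $(\delta^*,\delta^\circ)$. With probability tending to one, it occurs for no pair.

*(c) The dates in $G$.* Here $W(u_t)=1$. Put $Q=\sum_G|u_t|^2$ and $\xi_t=(\bar V_G^+)^{1/2}x_t$, where $+$ denotes the Moore–Penrose inverse. For $t\in G$, the vector $x_t$ lies almost surely in the range of $\bar V_G$. So $u_t=\delta\bar V_G^{1/2}\xi_t$, and $\sum_GE|\xi_t|^2\le\dim x$. Lemma A.3 gives $|\delta\bar V_G^{1/2}|^2\le CQ$. By step (b) and Lemma A.6(b),

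$$L(\delta)\ge Q/2-CQ\,Y_G-C\sqrt Q\,|M_G|, \tag{A.10}$$

where

$$Y_G=\sum_G|\xi_t|^21_{(|e_t|>c/8)},\qquad M_G=\sum_G\xi_t\nabla\rho(e_t)'.$$

Since $\xi_t$ is independent of $e_t$, we have $EY_G\le\pi_n\dim x$. So the maximum of $Y_G$ over the net is $o_P(1)$.

The sum $M_G$ is a martingale. As $\xi_t$ is normal, its $L^s$-norm is at most a constant times its $L^2$-norm. Burkholder's and Minkowski's inequalities give, for $s=2\nu+2$,

$$(E|M_G|^s)^{2/s}\le C\sum_G(E|\xi_t|^s)^{2/s}\le C.$$

The sum of $(1+\|\delta^*\|)^{-\nu-1}$ over the first net is bounded. By Markov's inequality, with large probability, $|M_G|\le C(1+\|\delta^*\|)^{1/2}$ at all its points.

*(d) Conclusion.* By (A.3) and (A.8), $1+\|\delta\|\le C(1+\sqrt Q)$. Thus (A.10) becomes

$$L(\delta)\ge Q/4-C\sqrt Q\,(1+\sqrt Q)^{1/2}\ge Q/8-C. \tag{A.11}$$

This proves (A.9). With (A.5), it gives $L(\tilde\delta)=O_P(1)$ and $\|\tilde\delta\|=O_P(1)$. The first claim follows from (A.7). It also follows that the set $G$ belonging to $\tilde\delta$ equals $\zeta_n$ with probability tending to one. The second claim then follows from (A.11). ∎

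*Proof of Theorem 3.2.*

*Part (a).* By Lemma A.8 and (A.4), with probability tending to one, the set $\{t:|\tilde r_t|\le c\}$ contains no outlier, and it contains all good dates with $|e_t|\le c/2$. The other good dates contribute $o_P(n)$ to $\sum(1+|e_t|^2)$. Since $\sum_{\zeta_n}|\tilde r_t-e_t|^2=O_P(1)$, we get $\tilde\Omega-\Omega=o_P(1)$.

Lemma A.8 and Assumption 3.2(ii) now show that, with probability tending to one, $\hat\zeta\subset\zeta_n$ and

$$\zeta_n\setminus\hat\zeta\subset\mathcal E=\{t\in\zeta_n:|e_t|_\Omega^2>1.4\log n\}.$$

The $\chi^2_p$ tail gives $E\{(1+|e_t|^2)1_{(t\in\mathcal E)}\}=O(n^{-2/3})$. Hence

$$\sum_{\mathcal E}(1+|e_t|^2)=O_P(n^{1/3}). \tag{A.12}$$

*Part (b).* Let $\bar V=\bar V_{\zeta_n}$. If $\delta\bar V\delta'=0$, then $\delta_z=0$ by Lemma A.2 and $\delta_w=0$ by Assumption 3.2(iii). So $\bar V$ is invertible. Lemma A.3 gives $V\ge\bar V/C$ with large probability.

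Since $x_t$ is independent of $e_t$, the sum $\sum_{\mathcal E}x_t'\bar V^{-1}x_t$ has mean $O(n^{-2/3})$. The martingale $\bar V^{-1/2}\sum_{\zeta_n}x_te_t'$ has bounded second moment. Therefore

$$\sum_{\mathcal E}x_t'V^{-1}x_t=O_P(n^{-2/3}),\qquad V^{-1/2}\sum_{\zeta_n}x_te_t'=O_P(1). \tag{A.13}$$

The first relation gives $V^{-1/2}V_{\hat\zeta}V^{-1/2}=I+O_P(n^{-2/3})$. With (A.12) and the Cauchy–Schwarz inequality, it also gives $V^{-1/2}\sum_{\zeta_n\setminus\hat\zeta}x_te_t'=O_P(n^{-1/6})$. Inserting these in the least squares formula yields $(\hat\beta-\hat\beta_{\zeta_n})V^{1/2}=O_P(n^{-1/6})$.

*Part (c).* For $\zeta=\hat\zeta$ and $\zeta=\zeta_n$, we have $\#\zeta\,\hat\Omega_\zeta=\sum_\zeta e_te_t'+O_P(1)$ by part (b) and (A.13). So (A.12) gives $\hat\Omega-\hat\Omega_{\zeta_n}=O_P(n^{-2/3})$. Further, $(\hat\beta-\beta)V^{1/2}=O_P(1)$, and (A.3) turns this into the rate for $\hat A$.

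*Part (d).* Let $Z_\zeta(b)=\hat\Omega_\zeta^{-1/2}(b-\hat\beta_\zeta)V_\zeta^{1/2}$ and $N=\#\zeta$. The quantity minimized in $LR_\zeta$ is $N\log\det(I+Z_\zeta Z_\zeta'/N)$. It lies between $N\log(1+|Z_\zeta|^2/N)$ and $|Z_\zeta|^2$. For both sets of dates, $Z_\zeta(\beta)=O_P(1)$ and $\beta\in\mathcal H_n$. Hence $LR_\zeta=\inf_{\mathcal H_n}|Z_\zeta(b)|^2+o_P(1)$, and the infimum is $O_P(1)$. By parts (b) and (c), uniformly in $b$,

$$|Z_{\hat\zeta}(b)|=\{1+o_P(1)\}|Z_{\zeta_n}(b)|+o_P(1).$$

The claim follows. ∎

*Proof of Corollary 3.1.* The autocovariances of $g_t$ now decay geometrically. So $\sum_{\zeta_n}\bar V^{-1/2}\bar x_tg_t'=O_P(1)$ and $\sum_{\zeta_n}(g_tg_t'-Eg_tg_t')=O_P(\sqrt n)$. Taking expectations in the bound for $n|\delta_z|^2$ in (A.3) gives $\delta\bar V\delta'\ge n|\delta_z|^2/C$ for every row $\delta$. Together these imply $\bar V^{-1/2}V\bar V^{-1/2}=I+o_P(1)$.

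Let $Y$ be a unit linear combination of the entries of $\bar V^{-1/2}\sum_{\zeta_n}x_te_t'\Omega^{-1/2}$. Its increments are conditionally normal, with total conditional variance $\langle Y\rangle\to1$ in probability. Stop the sum before this variance exceeds 2. Then $E\exp(isY+s^2\langle Y\rangle/2)=1$, and bounded convergence shows that $Y$ is asymptotically standard normal.

By Theorem 3.2, the entries of $\Omega^{-1/2}(\hat\beta-\beta)\bar V^{1/2}$ are thus asymptotically independent standard normal. Up to $o_P(1)$, the Wald statistic is the squared length of a non-random rank $r$ projection of them. ∎

### A.5 The negative results

We return to the original coordinates and write $\Delta=4\sqrt{\log n}$.

*Proof of Theorem 3.3.*

*(a) Construction.* Let $\Gamma_0=\sum_{l<n}A_0^{2l}$ and $\delta=C_0(n\Gamma_0)^{-1/2}$, where $C_0\ge5$ is a large constant. Take $m=1$ for part (a) and $m=\lfloor n/C_0\rfloor$ for part (b).

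Under $P_0$, let $A=A_0$, and let the outliers be at the dates $n-m,\dots,n$. Put $\gamma_t=\Delta/(m\delta)$ for $n-m\le t<n$, and $\gamma_n=-\Delta$. The mean $\mu_t=Ey_t$ is zero before date $n-m$ and rises to $\mu_{n-1}=\Delta/\delta$.

Under $P_1$, let $A=A_0-\delta$ and replace $\gamma_t$ by $\gamma_t+\delta\mu_{t-1}$. The mean is unchanged. The shift at date $n$ becomes zero, so that date is now good.

In both models, all shifts at outlier dates are at least $\Delta$ in absolute value. In part (b), they are at most $3\Delta$. As $\max_t|e_t|\le\Delta/2$ with probability tending to one, the separation conditions hold. Assumption 3.1(ii) holds with $h=\lceil n/2\rceil$ and $\eta=1/8$.

For large $n$, both models have $\Gamma\ge\Gamma_0/(4C_0)$. This is clear if $A_0<1$. If $A_0=1$, it follows from $\sum_{l<n}(1-C_0/n)^{2l}\sim n(1-e^{-2C_0})/(2C_0)$. Hence $D_n\le64\,n\log n/C_0$. Taking $C_0$ large gives the stated bounds on $D_n$ and on the number of outliers.

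*(b) The models are close.* Under both, $y_t-\mu_t$ is an uncontaminated autoregression started at zero. The Kullback–Leibler divergence of $P_0$ from $P_1$ is at most $\delta^2n\Gamma_0/2=C_0^2/2$. For any event $E$, it is at least $P_0(E)\log\{1/P_1(E)\}-\log2$. So $P_0(E)\ge1/2$ implies $P_1(E)\ge\exp(-C_0^2)/4$.

*(c) The infeasible estimators differ.* Suppose $A^*$ has the stated property under both models, and let $E=\{|A^*-A_0|\le\delta/2\}$.

Under $P_0$, the good dates form an uncontaminated sample of length at least $n/2$. So $n\Gamma_0/V$ and $(n\Gamma_0)^{1/2}(\hat\beta_{\zeta_n}-A_0)$ are tight, uniformly in $C_0$. For large $C_0$, we get $P_0(E)\ge1/2$ eventually.

Under $P_1$, we have $V\ge y_{n-1}^2=(\Delta/\delta)^2\{1+o_P(1)\}$ and $\sum_{\zeta_n}y_{t-1}e_t=O_P(\Delta/\delta)$. Thus $A^*-(A_0-\delta)=O_P(\delta/\Delta)$, and $P_1(E)\to0$. This contradicts step (b). ∎

*Proof of Theorem 3.4.* Let $n_2=n-n_1$. LTS minimizes $R(b)$, the sum of the $n_2$ smallest values of $(y_t-by_{t-1})^2$. Unmarked sums are over $t\le n_2$. Condition (3.1) implies $n_1\to\infty$ and $H=o(n)$.

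*(a) Bounds on the process.* For $s,t\le n_2$, we have $0\le\operatorname{Cov}(y_s,y_t)\le HA^{|t-s|}$. So $\sum y_{t-1}^2$ has mean at most $nH$ and variance at most $4nH^3$. With probability tending to one,

$$\max_t|e_t|\le\Delta/2,\qquad\max_{t\le n_2}|y_t|\le\sqrt H\,\Delta/2,\qquad\sum y_{t-1}^2\le2nH,\qquad2\Big|\sum y_{t-1}e_t\Big|\le n.$$

By induction, $|y_t|\le H\Delta$ also for $t>n_2$.

*(b) Near the true value.* Let $|b-A|\le1/(4H)$. The outliers have residuals of at least $3\Delta/4$, and the good dates have absolute residuals of at most $5\Delta/8$. So $R(b)$ is the sum over the good dates, and

$$R(b)\ge\sum e_t^2-\Big(\sum y_{t-1}e_t\Big)^2\Big/\sum y_{t-1}^2=\sum e_t^2-O_P(1).$$

The last step uses $E(\sum y_{t-1}e_t)^2\le n\Gamma$ and Lemma A.3.

*(c) At the unit root.* For $t>n_2$, we have $y_t-y_{t-1}=A^{t-n_2-1}(\Delta-y_{n_2}/H)$. The squares of these residuals sum to at most $36H\log n$.

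Let $G$ be the $n_1$ good dates with the largest $e_t^2$. For small $\alpha_0$, we have $P\{e_t^2>\log(n/n_1)\}\ge3n_1/n$. So $\sum_Ge_t^2\ge n_1\log(n/n_1)$ with probability tending to one.

Bound $R(1)$ by the sum over all dates outside $G$. At good dates, the residual is $e_t-y_{t-1}/H$. Using $(e-v)^2\ge e^2/2-v^2$ on $G$, together with step (a), we get

$$R(1)\le\sum e_t^2+5n/H+36H\log n-\tfrac12n_1\log(n/n_1).$$

By (3.1), $R(1)\le\sum e_t^2-0.1\,n_1\log(n/n_1)$. With probability tending to one, this is below the bound in step (b). So no minimizer lies within $1/(4H)$ of $A$. ∎
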